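\documentclass[10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\SNRwf}{\mathsf{SNR}_{\mathrm{wf}}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Pc}{P_{\mathrm{c}}}
\newcommand{\Cl}{\operatorname{Cl}_2}
\newcommand{\Li}{\operatorname{Li}_2}
\newcommand{\jj}{\mathrm{j}}
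\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Detection Thresholds for Uncoded Symbols on the Square
Mar\v{c}enko--Pastur MIMO Channel with Full CSIT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
On the $N\times N$ independent and identically distributed (IID) Gaussian multiple-input multiple-output (MIMO) channel with full channel state information at the transmitter (CSIT), waterfilling gives the signal-to-noise ratio (SNR) that coded transmission needs. This paper finds the SNR needed to detect a whole vector of uncoded symbols, minimized over all precoders, at a fixed block error probability as $N\to\infty$. For $N$ QPSK symbols the threshold is $\frac12\log N-\frac14\log\log N+\mathrm{const}+o(1)$, a quarter of the $2\log N$ needed without precoding. At any fixed additive margin above it, detection takes $O(N^2)$ operations once the channel has been diagonalized. The constant depends explicitly on the error probability. Its remaining part is characterized variationally and bounded below, but is not evaluated. For $M$-ary symbols at a fixed rate, with $\log M/\log N\to a\in(0,\infty)$ and optimized signal sets, the threshold has a finite limit, which we give in parametric closed form. That limit equals the full-CSIT Shannon limit exactly when $a$ is at least an explicit critical value.
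\end{abstract}

\section{Introduction}\label{sec:intro}
\subsection{Motivation and prior work}
The full-CSIT capacity of a large IID MIMO channel is a waterfilling integral over the Mar\v{c}enko--Pastur law. Akrout and Heath \cite{AH} express it at the square ratio through one cutoff angle; see also the earlier formulas in \cite{DLLR}. They observe that its low-SNR slope is the upper spectral edge $b=4$, and they propose connecting their formula with detection thresholds for the same channel.

The detection threshold is known when there is no precoding. For $N$ binary symbols on the real square Gaussian channel, maximum-likelihood (ML) detection recovers the whole vector at $\SNR\sim2\log N$, and Papailiopoulos \cite{Pap} attains this in polynomial time. With CSIT, one must also optimize over precoders. That problem has been studied through the minimum distance \cite{CBRB,KCMR}, through numerical maximization of mutual information \cite{XZD,KA}, and through replica and message-passing analyses of random precoders \cite{LCHZ}. For a flat spectrum, superposition codes with polynomial alphabets approach capacity \cite{JB}, and the orders of growth that permit error-free detection of many superposed messages are known \cite{RK}. To our knowledge, the threshold of the best precoder on the large square channel was not known even to first order.

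\subsection{Contributions}
We determine that threshold for the IID Gaussian square channel as $N\to\infty$, at any fixed block error probability $\epsilon\in(0,1)$. There are three contributions.
\begin{itemize}
\item We find the threshold to first order at any fixed rate, for alphabets with $\log M/\log N\to a\in[0,\infty)$, optimized over all signal sets and precoders. It is given by waterfilling under a floor on the received energy, and it can be approached with polynomial-time detection. This result needs only a convergent spectrum with no outliers above its upper edge.
\item We evaluate the limit for $a>0$ in closed form at the square ratio. It is the SNR function of \cite{AH} at a shifted angle, plus a term linear in the energy floor. It has three phases, and in one of them it equals the Shannon limit.
\item For $N$ linearly precoded QPSK symbols, we prove that the threshold is
\[
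\tfrac12\log N-\tfrac14\log(\pi\log N)-\tfrac12\log\log\tfrac1{1-\epsilon}+c_\star+o(1)
\]
in probability over the channel. Here $c_\star$ is a finite absolute constant, defined by a variational problem that we do not solve. Any fixed additive margin suffices for an $O(N^2)$ detector.
\end{itemize}
The capacity gain from CSIT vanishes at high SNR. The detection gain does not, and it is set by the \emph{low}-SNR slope $b=4$.

The converses build on an inequality of Mourtada \cite{Mou} and on classical error-exponent and transportation arguments. The QPSK precoder adapts concatenation \cite{For} to real linear maps, with an outer layer placed at the spectral edge.

\subsection{Outline}
Section~\ref{sec:model} defines the threshold, and Section~\ref{sec:constraints} derives the constraints that every modulator obeys. Section~\ref{sec:general} shows that they are sufficient, and Section~\ref{sec:angular} solves them in closed form. Section~\ref{sec:qpsk} treats QPSK. Section~\ref{sec:example} gives an example, and Section~\ref{sec:remarks} discusses what remains open.

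\section{Background on uncoded detection with CSIT}\label{sec:model}
An uncoded transmitter adds up signals that each depend on one symbol. This section makes that notion precise and collects the facts about the spectrum that we use.

\subsection{System model}
The received signal is
\begin{align}
\by=\bH\bx+\bv,\qquad \bv\sim\mathcal{CN}(0,\bI_N),
\end{align}
where $\bH\in\mathbb C^{N\times N}$ is known at both ends. The \emph{canonical} channel has IID $\mathcal{CN}(0,1/N)$ entries. Powers and error probabilities are conditional on $\bH$, and $\SNR=\E\|\bx\|^2/N$.

The singular value decomposition turns the link into $N$ parallel \emph{modes}, whose gains $\lambda_1\ge\dots\ge\lambda_N$ are the eigenvalues of $\bH^*\bH$. One unit of received energy on mode $j$ costs $1/\lambda_j$ units of transmitted energy. Logarithms are natural, $Q$ is the standard normal tail, and $h_2$ is the binary entropy.

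\subsection{Modulators and the detection threshold}
Let $u_1,\dots,u_L$ be independent and uniform on $M$ values. A \emph{modulator} sends
\begin{align}\label{eq:mod}
\bx=\sum_{l=1}^L\phi_l(u_l),
\end{align}
where the maps $\phi_l$ into $\mathbb C^N$ are arbitrary and may depend on $\bH$. This covers every $M$-point constellation followed by every linear precoder, as well as multidimensional constellations and sparse superposition codes. Subtracting means only saves power, so we take $\E\phi_l(u_l)=0$.

For $M=2$, \eqref{eq:mod} reads $\bx=\sum_lu_l\mathbf f_l$ with $u_l=\pm1$. Linear precoding of $N$ QPSK symbols is the case $L=2N$ with $\mathbf f_{N+l}=\jj\mathbf f_l$.

Let $\Pc$ be the probability that the ML detector recovers all of $\bu=(u_1,\dots,u_L)$. The \emph{detection threshold} is
\begin{align}
\SNR^\star(\epsilon)=\inf\{\SNR:\ \Pc\ge1-\epsilon\},
\end{align}
where the infimum runs over all modulators with the given $L$ and $M$.

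\subsection{Limiting spectrum and waterfilling}
Our first theorem uses only the following condition.
\begin{itemize}
\item[(S1)] The empirical law of the $\lambda_j$ converges weakly to a law $\mu$, and $\lambda_1\to b=\max\operatorname{supp}\mu\in(0,\infty)$.
\end{itemize}
The canonical channel satisfies (S1) almost surely \cite{BS}, with $b=4$ and
\begin{align}\label{eq:mp}
\lambda=4\sin^2\theta,\qquad \mathrm d\mu=\tfrac4\pi\cos^2\theta\dd\theta,\qquad 0<\theta\le\tfrac\pi2 .
\end{align}
For this law, define the quantile $q(t)$ by $\mu((q(t),4])=t$. It is H\"older continuous on $[0,1]$ with exponent $2/3$. In particular,
\begin{align}\label{eq:edge}
4-q(t)=O(t^{2/3}).
\end{align}
The QPSK theorem uses a quantitative condition.
\begin{itemize}
\item[(S2)] $\max_j|\lambda_j-q(j/N)|\le N^{-\alpha}$ for a fixed $\alpha\in(0,\frac12)$.
\end{itemize}
For small $\alpha$, the canonical channel satisfies (S2) with probability tending to one. Indeed, in probability, the Kolmogorov distance to $\mu$ decays as a power of $N$ \cite[Ch.~8]{BS} and $\lambda_1-4=O(N^{-2/3})$ \cite{Joh}.

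Waterfilling with cutoff $4\sin^2\theta_0$ uses the power \cite[Prop.~1]{AH}
\begin{align}
&\SNRwf(\theta_0)=\int\Big(\frac1{4\sin^2\theta_0}-\frac1\lambda\Big)^{\!+}\dd\mu\notag\\
&\quad=\frac1\pi\Big[\Big(\frac\pi2-\theta_0\Big)\Big(1+\frac1{2\sin^2\theta_0}\Big)-\frac32\cot\theta_0\Big].\label{eq:snrwf}
\end{align}

\section{Constraints on every modulator}\label{sec:constraints}
A reliable modulator must deliver enough energy and enough information. The energy requirement is the delicate one, because a precoder might try to make the errors of different symbols coincide. We first show that this cannot help.

\subsection{A product bound}
For a finite set $\mathcal A\subset\mathbb R^d$, let
\[
W(\mathcal A)=\int\max_{\mathbf s\in\mathcal A}\,(2\pi)^{-d/2}e^{-\|\by-\mathbf s\|^2/2}\dd\by .
\]
Mourtada \cite[Thm.~5.2]{Mou} proved that $W(\mathcal A+\mathcal A')\le W(\mathcal A)W(\mathcal A')$, where the sum is the Minkowski sum.

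Write the channel in real coordinates with unit noise variance, and let $\mathcal A_l$ be the received signal set of symbol $l$. Then $\Pc=M^{-L}W(\mathcal A_1+\dots+\mathcal A_L)$. Likewise, $M^{-1}W(\mathcal A_l)$ is the ML success probability of symbol $l$ sent alone. This gives the following proposition.

\begin{proposition}[Product bound]\label{prop:product}
If $\epsilon_l$ is the ML error probability of symbol $l$ sent alone, then $\Pc\le\prod_l(1-\epsilon_l)$.
\end{proposition}

\subsection{The energy of one symbol}
By Proposition~\ref{prop:product}, most symbols need an error probability of about $1/L$. The energy this takes follows from the classical reliability function of the infinite-bandwidth Gaussian channel \cite{Wyn}. We prove the version needed here by the straight-line argument of \cite{SGB}. Define
\begin{align}
\cE(a)=\begin{cases}2(1+a),&0\le a\le1,\\ (1+\sqrt a)^2,&a\ge1.\end{cases}
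\end{align}

\begin{proposition}[Energy per symbol]\label{prop:energy}
Let $M\ge2$ and $\log M/\log N\to a\in[0,\infty)$. Suppose $M$ equiprobable signals of average energy $E$ are detected in $\mathcal{CN}(0,\bI)$ noise with error probability at most $N^{-1+o(1)}$. Then
\[
E\ge(1-o(1))\,(1-1/M)\,\cE(a)\log N .
\]
\end{proposition}

\begin{proof}
Among $k$ signals of average energy at most $E$, two are at squared distance at most $2Ek/(k-1)$. Two signals at distance $d$ have error probabilities summing to at least $2Q(d/\sqrt2)$. Passing to a subsequence, we may assume that $E/\log N\to x<\infty$ and that $M$ is constant or tends to infinity. For constant $M$, the two facts give $x\ge2(1-1/M)$, as required.

Let $M\to\infty$. Fix $x'>x$, $\tau\in[0,1]$ and an integer $k\ge1$. Keep the $M'$ signals of energy at most $E'=x'\log N$. The ratio $M'/M$ is bounded away from zero, so their average error probability is still at most $N^{-1+o(1)}$.

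Write the observation as $\sqrt\tau\,\by_1+\sqrt{1-\tau}\,\by_2$. Here $\by_1$ and $\by_2$ observe the signal scaled by $\sqrt\tau$ and $\sqrt{1-\tau}$, in independent $\mathcal{CN}(0,\bI)$ noises. Given $\by_1$, the detector is a test based on $\by_2$. By the two facts above, at most $k$ kept signals have conditional error probability below
\[
\beta=Q\big(\sqrt{(1-\tau)E'(1+1/k)}\big).
\]
Let $\mathcal D_i$ be the set of $\by_1$ for which signal $i$ is one of them.

Under pure noise, the probabilities of the $\mathcal D_i$ sum to at most $k$. By Markov's inequality, some $i$ has error probability at most $N^{-1+o(1)}$ while $\mathcal D_i$ has pure-noise probability at most $3k/M'$. The Neyman--Pearson lemma then gives
\[
N^{-1+o(1)}\ge\beta\,Q\big(\sqrt{2\tau E'}-Q^{-1}(3k/M')\big).
\]
Take exponents, and then let $x'\downarrow x$ and $k\to\infty$:
\[
1\le\tfrac12(1-\tau)x+\big((\sqrt{\tau x}-\sqrt a)^+\big)^2 .
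\]
The choice $\tau=1$ gives $x\ge(1+\sqrt a)^2$. If $a\le1$, this implies $x\ge4a$, and $\tau=4a/x$ gives $x\ge2(1+a)$.
\end{proof}

\subsection{The information constraint}
Fano's inequality loses a factor $1-\epsilon$. The additive form \eqref{eq:mod} lets us remove that loss. The argument combines transportation inequalities with the entropy comparison of \cite{PW}.

\begin{proposition}[Residual entropy]\label{prop:entropy}
Fix $\epsilon<1$. If $L\to\infty$, $L=O(N)$, $\log M=O(\log N)$ and $\Pc\ge1-\epsilon$, then $H(\bu\,|\,\by)=o(N)$.
\end{proposition}

\begin{proof}
In real coordinates, write $\by=\bw(\bu)+\bz$ with $\bz\sim\mathcal N(0,\bI_d)$ and $d=2N$. Let $(\tilde\bu,\tilde\bz)$ have the law of $(\bu,\bz)$ conditioned on correct detection. Its relative entropy with respect to the original law is at most $\kappa=-\log(1-\epsilon)$.

Marton's inequality \cite{Mar} couples $\tilde\bu$ with $\bu$ so that they differ in at most $\tau L$ places on average, where $\tau=\sqrt{\kappa/(2L)}$. Talagrand's inequality \cite{Tal}, applied given $\tilde\bu$, couples $\tilde\bz$ with a standard Gaussian $\bz$ so that $\E\|\tilde\bz-\bz\|^2\le2\kappa$. Take the two couplings independent given $\tilde\bu$. Then $\bz$ is independent of $\bu$, as it should be.

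The vector $\tilde\by=\bw(\tilde\bu)+\tilde\bz$ determines $\tilde\bu$. Hence its differential entropy satisfies
\begin{align*}
h(\tilde\by)&=H(\tilde\bu)+h(\tilde\bz\,|\,\tilde\bu)\\
&\ge L\log M+\tfrac d2\log2\pi+\tfrac12\E\|\tilde\bz\|^2-\kappa\\
&\ge L\log M+h(\bz)-\sqrt{2\kappa d}-\kappa .
\end{align*}
By additivity, $\bw(\tilde\bu)-\bw(\bu)$ is determined by the places where the two vectors differ and their symbols there. Its entropy is at most $Lh_2(\tau)+2\tau L\log M=o(N)$. Writing $f$ for the density of $\by$, we get
\begin{align*}
h(\tilde\by)&\le h(\bw(\bu)+\tilde\bz)+o(N)\\
&\le-\E\log f(\by+\tilde\bz-\bz)+o(N).
\end{align*}
The function $-\log f$ has gradient $\E[\bz\,|\,\by]$ and Hessian $\bI-\operatorname{Cov}(\bw(\bu)\,|\,\by)\preceq\bI$. Taylor's formula and the Cauchy--Schwarz inequality bound the right side by $h(\by)+\sqrt{2\kappa d}+\kappa+o(N)$. Therefore $I(\bu;\by)=h(\by)-h(\bz)\ge L\log M-o(N)$.
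\end{proof}

\section{Threshold for polynomially bounded alphabets}\label{sec:general}
The two constraints pull the power in different directions. Energy is cheapest on the strongest mode, while information requires many modes. This section shows that the best compromise is the threshold.

\subsection{Waterfilling with an energy floor}
For $R,\Gamma\ge0$, let $S(R,\Gamma)$ be the infimum of $\int p\dd\mu$ over power allocations $p(\lambda)\ge0$ with
\begin{align}\label{eq:S}
\int\log(1+\lambda p)\dd\mu\ge R,\qquad\int\lambda p\dd\mu\ge\Gamma .
\end{align}
The same program arises in simultaneous information and power transfer \cite{ZH}. The function $S$ is finite, convex and nondecreasing, and $S(R,0)$ is the full-CSIT Shannon limit. Adding power near $\lambda=b$ shows that
\begin{align}\label{eq:Sbound}
S(R,\Gamma)\le S(R,0)+\Gamma/b .
\end{align}

\begin{theorem}[First-order threshold]\label{thm:general}
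Assume (S1). Fix $R>0$ and $\epsilon\in(0,1)$. Let $M\ge2$ satisfy $\log M/\log N\to a\in[0,\infty)$, and let $L=\lceil RN/\log M\rceil$. Then
\begin{align}
\SNR^\star(\epsilon)&\to S\big(R,\,R\,\cE(a)/a\big),&&a>0,\label{eq:apos}\\
\SNR^\star(\epsilon)&\sim\frac{2R}{b}\Big(1-\frac1M\Big)\frac{\log N}{\log M},&&a=0.\label{eq:azero}
\end{align}
For each $\eta>0$ and large $N$, there are modulators with $\SNR\le(1+\eta)\SNR^\star(\epsilon)$ and $\Pc\to1$ whose ML detector takes polynomially many operations. The degree of the polynomial depends on $\eta$, $R$, $a$ and $\mu$.
\end{theorem}

\subsection{Proof of the converse}
Let $\Pc\ge1-\epsilon$, and let $p_j$ be the power sent on mode $j$. Proposition~\ref{prop:product} gives $\sum_l\epsilon_l\le-\log(1-\epsilon)$. So all but $o(L)$ symbols have $\epsilon_l\le(\log N)/L=N^{-1+o(1)}$. The received energies of the symbols add, and Proposition~\ref{prop:energy} yields
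\begin{align}\label{eq:floor}
\frac1N\sum_j\lambda_jp_j\ge(1-o(1))\,R\Big(1-\frac1M\Big)\cE(a)\frac{\log N}{\log M}.
\end{align}
The left side is at most $\lambda_1\SNR$. This proves the lower bound in \eqref{eq:azero}.

For $a>0$, the right side of \eqref{eq:floor} tends to $\Gamma=R\cE(a)/a$. Proposition~\ref{prop:entropy} also gives
\begin{align}\label{eq:info}
\frac1N\sum_j\log(1+\lambda_jp_j)\ge\frac1N I(\bu;\by)\ge R-o(1).
\end{align}
Let $(\nu,\zeta)$ be a subgradient of $S$ at $(R,\Gamma)$. Both entries are nonnegative, and $\zeta\le1/b$ by \eqref{eq:Sbound}. For $\eta>0$, the function
\[
\psi(\lambda)=\min_{p\ge0}\big[(1+\eta)p-\nu\log(1+\lambda p)-\zeta\lambda p\big]
\]
is continuous on $[0,(1+\eta/2)b]$ and has a bounded minimizer. Apply the subgradient inequality at the rate and energy of that minimizer. It gives $\int\psi\dd\mu\ge S(R,\Gamma)-\nu R-\zeta\Gamma$. By \eqref{eq:floor}, \eqref{eq:info} and (S1),
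\begin{align*}
(1+\eta)\SNR&\ge\frac1N\sum_j\psi(\lambda_j)+\nu R+\zeta\Gamma-o(1)\\
&\ge S(R,\Gamma)-o(1).
\end{align*}
Letting $\eta\downarrow0$ proves the lower bound in \eqref{eq:apos}.

\subsection{Proof of achievability}
Split the symbols into $g=\lceil L/\ell\rceil=O(N)$ groups of size at most $\ell$. Each group gets its own modes, as in per-group precoding \cite{KA}. Within a group, draw the received amplitude of every signal on mode $j$ independently from $\mathcal{CN}(0,s_j/\ell)$.

Gallager's multiaccess bound \cite{Gal} controls the ensemble probability that ML errs in exactly a given set of $w$ symbols. For every $\rho\in[0,1]$, that probability is at most
\begin{align}\label{eq:gallager}
M^{\rho w}\prod_j\Big(1+\frac{ws_j}{\ell(1+\rho)}\Big)^{-\rho},
\end{align}
where the product runs over the modes of the group. Centering each signal set leaves errors unchanged and multiplies the mean power by $1-1/M$.

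\emph{The case $a>0$.} Fix $\eta>0$. Enlarge a nearly optimal allocation slightly and approximate it in $L^1(\mu)$. This gives a step function $s(\lambda)\ge0$ with
\begin{gather*}
\int\log(1+s)\dd\mu>R,\qquad \int s\dd\mu>\Gamma,\\
\int\frac s\lambda\dd\mu<S(R,\Gamma)+\eta .
\end{gather*}
We take its steps to be finitely many intervals, bounded away from zero, whose endpoints have no $\mu$-mass. Share the modes of each interval equally among the groups, discard the remainders, and set $s_j=s(\lambda_j)$.

For fixed $\ell$ we have $N/g\sim(a\ell/R)\log N$. So \eqref{eq:gallager} equals $N^{-F(w,\rho)+o(1)}$, where
\[
F(w,\rho)=\rho a\Big[\frac\ell R\int\log\Big(1+\frac{ws}{\ell(1+\rho)}\Big)\dd\mu-w\Big].
\]
Choose $\rho_0\in(0,1]$ so small that $\int\log(1+\frac s{1+\rho_0})\dd\mu=(1+\chi)R$ with $\chi>0$. Concavity gives $F(w,\rho_0)\ge\rho_0a\chi w$ for $w\le\ell$. This exceeds $1$ for all $w$ above some $w_0$ that does not depend on $\ell$.

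For $w\le w_0$, take $\rho=\min\{1,a^{-1/2}\}$. Then
\[
\lim_{\ell\to\infty}F(w,\rho)>w\rho\Big[\frac{\cE(a)}{1+\rho}-a\Big]=w\ge1 .
\]
For a large fixed $\ell$, each group therefore fails with probability $o(1/N)$.

\emph{The case $a=0$.} Use only the modes above $b-\eta$, where $\eta\in(0,b)$ is chosen so that $b-\eta$ has no $\mu$-mass. Their limiting fraction is some $m>0$. For a constant $B$, set
\[
\ell=\lceil RB\log N/\log M\rceil,\quad \sigma=\frac{2(1+\eta)}{mB},\quad s_j=\ell\sigma .
\]
Each group gets $d\sim mB\log N$ modes. At $\rho=1$, \eqref{eq:gallager} is $M^w(1+w\sigma/2)^{-d}$. Choose $B$, and then $w_0$, so large that
\[
mB\log(1+\tfrac\sigma2)>1,\qquad mB\log(1+\tfrac{w_0\sigma}2)>2RB+1 .
\]
The factors $M^w$ sum to $N^{o(1)}$ over the sets with $w\le w_0$. Over all sets they sum to at most $M^{2\ell}=N^{2RB+o(1)}$. Again each group fails with probability $o(1/N)$. The mean received energy per symbol is
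\[
(1-1/M)\,d\sigma\sim2(1+\eta)(1-1/M)\log N,
\]
and each unit of it costs at most $1/(b-\eta)$.

In both cases the ensemble error probability tends to zero. By Markov's inequality, the power is at most $1+\eta$ times its mean with probability at least $\eta/(1+\eta)$. Some realization therefore has both low power and vanishing error. ML detection searches $M^\ell=N^{O(1)}$ candidates in each group. Since $\eta$ is arbitrarily small, Theorem~\ref{thm:general} follows.\hfill$\square$

\section{Closed-form threshold at the square ratio}\label{sec:angular}
The substitution \eqref{eq:mp} also solves \eqref{eq:S}. The energy floor adds one parameter $\omega\in[0,1]$ to the cutoff angle $\theta_0\in(0,\pi/2)$, and $\omega=1$ is ordinary waterfilling.

\subsection{Power as a function of the cutoff angle}
Take the multipliers
\[
\zeta=\tfrac14(1-\omega^2),\qquad \nu=\tfrac14(\cot^2\theta_0+\omega^2).
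\]
Then $1/\lambda-\zeta=\frac14(\cot^2\theta+\omega^2)$. For $\theta<\pi/2$, the unique minimizer $p_0\ge0$ of $p-\zeta\lambda p-\nu\log(1+\lambda p)$ vanishes when $\theta\le\theta_0$ and otherwise satisfies
\begin{align}\label{eq:p0}
1+\lambda p_0=\frac{\cot^2\theta_0+\omega^2}{\cot^2\theta+\omega^2}.
\end{align}
It follows that $p_0-\zeta\lambda p_0=\frac14(\cot^2\theta_0-\cot^2\theta)^+$, which is the integrand of \eqref{eq:snrwf}. Let $\C(\theta_0,\omega)$ and $\Gamma(\theta_0,\omega)$ be the rate and the received energy of $p_0$. Then
\begin{align}\label{eq:power}
\int p_0\dd\mu=\SNRwf(\theta_0)+\zeta\,\Gamma(\theta_0,\omega).
\end{align}
By minimality, every allocation $p$ of finite power obeys
\begin{align}
\int(p-\zeta\lambda p)\dd\mu&\ge\SNRwf(\theta_0)\notag\\
&\hspace{-1cm}+\nu\Big[\int\log(1+\lambda p)\dd\mu-\C(\theta_0,\omega)\Big].\label{eq:dual}
\end{align}

\subsection{Rate and energy in closed form}
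Put $\Delta=\cos^2\theta+\omega^2\sin^2\theta$. We need the two integrals
\begin{align*}
J_0&=\int_{\theta_0}^{\pi/2}\cos^2\theta\dd\theta=\tfrac12\big(\tfrac\pi2-\theta_0\big)-\tfrac14\sin2\theta_0,\\
J_1&=\int_{\theta_0}^{\pi/2}\frac{\cos^2\theta}{\Delta}\dd\theta=\frac{\frac\pi2-\theta_0-\omega\arctan(\omega^{-1}\cot\theta_0)}{1-\omega^2}.
\end{align*}
Values at $\omega\in\{0,1\}$ are understood as limits. Integrating \eqref{eq:p0} with the identity $(1-\omega^2)\sin^2\theta/\Delta=1/\Delta-1$ gives
\begin{align}\label{eq:Gamma}
\Gamma(\theta_0,\omega)=\frac{4}{\pi(1-\omega^2)}\Big[(\cot^2\theta_0+\omega^2)J_1-\frac{J_0}{\sin^2\theta_0}\Big].
\end{align}

For the rate, write $\cos^2\theta=\frac12+\frac12\cos2\theta$ and integrate the second part by parts. The derivative of $\log(1+\lambda p_0)$ in $\theta$ is $2\cot\theta/\Delta$, so
\[
\C(\theta_0,\omega)=\frac2\pi\int_{\theta_0}^{\pi/2}\log(1+\lambda p_0)\dd\theta-\frac4\pi J_1 .
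\]
With $\varrho=(1-\omega)/(1+\omega)$, we have
\[
\cot^2\theta+\omega^2=(1+\omega)^2\frac{|1+\varrho e^{2\jj\theta}|^2}{|1-e^{2\jj\theta}|^2}.
\]
For real $|x|\le1$, termwise integration gives
\[
\int_{\theta_0}^{\pi/2}\log|1-xe^{2\jj\theta}|^2\dd\theta=\Im\Li(xe^{2\jj\theta_0}).
\]
In terms of the Clausen function $\Cl(t)=\Im\Li(e^{\jj t})$, we obtain
\begin{align}
\C(\theta_0,\omega)&=\frac2\pi\Big[\Cl(2\theta_0)-\Im\Li(-\varrho e^{2\jj\theta_0})-2J_1\notag\\
&\qquad+\Big(\frac\pi2-\theta_0\Big)\log\frac{\cot^2\theta_0+\omega^2}{(1+\omega)^2}\Big].\label{eq:C}
\end{align}
At $\omega=1$ this is the capacity formula of \cite[Prop.~2]{AH}.

By \eqref{eq:p0} and dominated convergence, $\C$ and $\Gamma$ are jointly continuous. Moreover, $\C$ decreases strictly in $\theta_0$ from $\infty$ to $0$. For $R>0$, the equation $\C(\theta_0,\omega)=R$ thus has a unique root $\vartheta(\omega)$, which is continuous in $\omega$. Write $\Gamma_\omega=\Gamma(\vartheta(\omega),\omega)$.

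\begin{proposition}[Parametric threshold]\label{prop:closed}
For the law \eqref{eq:mp} and $R>0$, we have $R<\Gamma_1<\Gamma_0$ and
\begin{align}\label{eq:closed}
S(R,\Gamma)=\SNRwf(\vartheta(\omega))+\tfrac14(1-\omega^2)\,\Gamma .
\end{align}
Here $\omega=1$ if $\Gamma\le\Gamma_1$, $\omega=0$ if $\Gamma\ge\Gamma_0$, and otherwise $\omega$ is any root of $\Gamma_\omega=\Gamma$. The limit \eqref{eq:apos} equals the Shannon limit if and only if $\cE(a)/a\le\Gamma_1/R$.
\end{proposition}

\begin{proof}
Let $P_\omega$ be the power \eqref{eq:power} at $\theta_0=\vartheta(\omega)$. These allocations are distinct and have the same rate. Uniqueness of the minimizers gives $P_1<P_\omega$ for $\omega<1$, and also $P_0-\Gamma_0/4<P_1-\Gamma_1/4$. Hence $\Gamma_1<\Gamma_0$. The inequality $R<\Gamma_1$ follows from $\log(1+s)<s$.

For every $\omega$, \eqref{eq:dual} shows that $S$ is at least the right side of \eqref{eq:closed}. If $\Gamma\le\Gamma_0$, the stated $\omega$ exists by continuity, and $p_0$ is feasible and attains the bound. If $\Gamma>\Gamma_0$, take $p_0$ at $\omega=0$ and add the received energy $\Gamma-\Gamma_0$ arbitrarily close to $\lambda=4$.

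Finally, $S=P_1$ when $\Gamma\le\Gamma_1$, and $S\ge P_\omega>P_1$ otherwise.
\end{proof}

The ratio $\cE(a)/a$ decreases from $\infty$ to $1$, so all three phases occur at every rate. Large alphabets are limited by capacity alone. Intermediate alphabets tilt the allocation toward strong modes. For small alphabets, the construction puts a positive share of the power on a vanishing share of the modes.

\section{QPSK threshold up to a vanishing error}\label{sec:qpsk}
For $M=2$ and $L=2N$, Theorem~\ref{thm:general} gives $\SNR^\star\sim\frac12\log N$. This section resolves the threshold to $o(1)$ and replaces the exhaustive search by a quadratic-time detector. The threshold splits into an energy term, paid at the spectral edge, and a bounded charge for using the rest of the spectrum.

\subsection{Splitting the SNR}
In real coordinates, a binary modulator is a system
\begin{align}\label{eq:real}
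\by=\bA\bu+\bz,\qquad\bu\in\{\pm1\}^n,\quad\bz\sim\mathcal N(0,\bI_n),
\end{align}
with $n=2N$. Row $j$ of $\bA$ is carried by the $j$th strongest real mode, whose gain is $\lambda'_j=\lambda_{\lceil j/2\rceil}$. Let $s_j$ be the squared norm of that row, and let $\bar\gamma=\frac1n\sum_js_j$. Then
\begin{align}\label{eq:split}
\SNR=\frac1n\sum_j\frac{s_j}{\lambda'_j}=\frac{\bar\gamma}4+\frac1n\sum_js_j\Big(\frac1{\lambda'_j}-\frac14\Big).
\end{align}

The number $\bar\gamma$ is also the mean squared norm of the columns $\ba_i$. Bit $i$ sent alone has error probability $Q(\|\ba_i\|)$, and $\log(1-Q(\sqrt x))$ is concave in $x$. By Proposition~\ref{prop:product}, $\Pc\ge1-\epsilon$ forces
\begin{align}\label{eq:gamma}
\bar\gamma\ge\gamma_N(\epsilon)\triangleq\big[Q^{-1}\big(1-(1-\epsilon)^{1/(2N)}\big)\big]^2 .
\end{align}
The Gaussian tail expansion gives
\[
\gamma_N(\epsilon)=2\log N-\log(\pi\log N)-2\log\log\tfrac1{1-\epsilon}+o(1).
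\]
Without precoding, $\bar\gamma=\SNR\,\tr(\bH^*\bH)/N\sim\SNR$. So \eqref{eq:gamma} contains the $2\log N$ requirement for that case.

We now define the constant that governs the second term of \eqref{eq:split}. A \emph{$\delta$-block} is a real $m\times m'$ matrix $\bB$, of any size with $(1-\delta)m\le m'\le m$, that has two properties. Its last row is zero, and uniform bits can be detected from $\bB\bu+\bz$ with average bit error probability at most $\delta$. If its rows are $\mathbf b_j$, its \emph{cost} is
\begin{align}\label{eq:cost}
\frac1m\sum_{j<m}\|\mathbf b_j\|^2\Big(\frac1{q(j/m)}-\frac14\Big).
\end{align}
Let $c(\delta)$ be the infimum of the cost over all $\delta$-blocks. It is finite, as $4$-ary amplitude modulation with $m=m'=2$ shows, and it is nonincreasing in $\delta$. Set
\begin{align}\label{eq:cstar}
c_\star=\lim_{\delta\downarrow0}c(\delta).
\end{align}

\begin{theorem}[QPSK threshold]\label{thm:qpsk}
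The constant $c_\star$ is finite, and $c_\star\ge\SNRwf(\theta_\star)$, where $\C(\theta_\star,0)=2\log2$. Assume (S2), let $M=2$ and $L=2N$, and fix $\epsilon\in(0,1)$. Then
\begin{align}\label{eq:qpsk}
\SNR^\star(\epsilon)=\tfrac14\gamma_N(\epsilon)+c_\star+o(1).
\end{align}
For each $\eta>0$ and large $N$, a complex-linear precoder of $N$ QPSK symbols has block error probability at most $\epsilon$ at $\SNR\le\SNR^\star(\epsilon)+\eta$, under a detector that uses $O(N^2)$ real operations after the channel is diagonalized. The implied constant depends on $\eta$ and $\epsilon$.
\end{theorem}

In particular, \eqref{eq:qpsk} is also the threshold among complex-linear QPSK precoders. For the canonical channel it holds in probability. Equivalently, at $\SNR=\frac12\log N-\frac14\log(\pi\log N)+c_\star+t$, the best success probability tends to $\exp(-e^{-2t})$. The next four subsections prove the theorem.

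\subsection{Every reliable precoder contains a block}
Fix $\delta\in(0,1)$. We claim that $\Pc\ge1-\epsilon$ implies
\begin{align}\label{eq:qconv}
\SNR\ge\tfrac14\gamma_N(\epsilon)+c(\delta)-o(1).
\end{align}
We may assume $\SNR\le\log N$.

First, set to zero the rows with $q(j/n)<N^{-\alpha/2}$, which include the last row. By (S2), their total received energy is $O(N^{1-\alpha/2}\log N)=o(N)$. They carry at most half that many nats. By Proposition~\ref{prop:entropy}, the new output $\by'$ still has $H(\bu\,|\,\by')=o(N)$.

Next, reveal a few bits, as in the pinning method \cite{Mon}. Order the bits at random, and let $H_i$ be the mean conditional entropy of the $i$th bit given $\by'$ and the earlier bits. The $H_i$ are nonincreasing and sum to $o(N)$, so $H_{\lfloor\delta n\rfloor+1}\to0$. Hence there are $\lfloor\delta n\rfloor$ bits whose disclosure makes the average error probability of the others tend to zero. Disclosing bits is equivalent to deleting their columns. For large $N$, what remains is a $\delta$-block.

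On the rows that were kept, $\lambda'_j/q(j/n)=1+O(N^{-\alpha/2})$. Deleting columns does not increase \eqref{eq:cost}. The block therefore costs at most $\SNR-\bar\gamma/4+o(1)$. Together with \eqref{eq:gamma}, this proves \eqref{eq:qconv}.

\subsection{The precoder}
We build a real $N\times N$ matrix $\bA$ and apply it to both the in-phase and the quadrature bits, with row $j$ on mode $j$. The resulting precoder is complex-linear. Equations \eqref{eq:real} and \eqref{eq:split} now hold for each component, with $n=N$ and gains $\lambda_j$.

Fix $\epsilon'\in(0,1)$, a small $\delta$, and a $\delta$-block $\bB$ of cost at most $c(\delta)+\delta$. Put
\[
\gamma=\gamma_N(\epsilon'),\qquad K=\lfloor\delta^{-1/4}\rfloor .
\]
Call a mode \emph{reserved} if its index is a multiple of $K$.

\emph{Inner layer.} Divide the unreserved modes, in order, into $m$ bands of $\lfloor(1-1/K)N/m\rfloor$ modes each. Send that many copies of $\bB$ on disjoint bits, with row $j$ of each copy on its own mode of band $j$. The modes of band $j$ have index at most $jN/m$. By (S2), the copies add at most $c(\delta)+\delta+o(1)$ to the second term of \eqref{eq:split}.

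For large $N$, at most $2N/K$ bits remain. Send them eight to a mode, with received amplitude $\sqrt{2\log(1/\delta)}\sum_{i=0}^72^iu_i$. Use reserved modes with indices in $(N/4,3N/4]$. Each such bit has error probability at most $\delta$, and the added cost is $O(K^{-1}\log(1/\delta))$.

Call two bits \emph{neighbors} if they share a copy of $\bB$ or one of these modes. There are $O(N)$ pairs of neighbors.

\emph{Outer layer.} Let $r_0=\lfloor\log_2\delta^{-1/2}\rfloor$ and $r_1=\lceil3\log_2\log N\rceil$. For $r_0\le r\le r_1$, set
\[
w_r=\lceil2^{-r}N\rceil,\qquad m_r=\lceil C_0r2^{-r}N\rceil,
\]
where $C_0$ is a large absolute constant. Choose $m_r\times N$ matrices $\bG_r$ with entries $\pm m_r^{-1/2}$ and the following properties.
\begin{itemize}
\item[(G1)] Every principal submatrix of $\bG_r^\T\bG_r-\bI$ of size at most $2w_r$ has norm at most $1/200$.
\item[(G2)] Every entry of $\bG_r^\T\bG_r-\bI$ is at most $N^{-0.4}$ in absolute value.
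\end{itemize}
Independent random signs have both properties for all $r$, with probability tending to one. Property (G1) is the restricted isometry property, which fails with probability exponentially small in $m_r$ \cite{BDDW}. Property (G2) follows from Hoeffding's inequality, since $m_r=N^{1-o(1)}$.

Stage $r$ of $\bA$ consists of the rows $\bG_r\bD_r$. For $r<r_1$, take $\bD_r=\sqrt{5r}\,\bI$. Choose the positive diagonal matrix $\bD_{r_1}$ so that every column of $\bA$ has squared norm exactly $\gamma$. Its squared entries are $\gamma-O((\log\log N)^2)$.

Place the stages on the strongest reserved modes, starting with $r_1$ and ending with $r_0$. Unused rows are zero. Stage $r$ then occupies indices that are $O(Kr2^{-r}N)$, and these are below $N/4$ when $\delta$ is small. By \eqref{eq:edge} and (S2), the stages add to the second term of \eqref{eq:split} at most an absolute constant times
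\[
\sum_{r\ge r_0}r\,(Kr2^{-r})^{2/3}+\gamma\,(Kr_12^{-r_1})^{2/3}+\gamma N^{-\alpha}.
\]
The sum is $O(\delta^{1/6}\log^{5/3}(1/\delta))$. The other two terms vanish as $N\to\infty$. Thus
\begin{align}\label{eq:qpower}
\SNR\le\tfrac14\gamma_N(\epsilon')+c(\delta)+f_1(\delta)+o(1),
\end{align}
where $f_1(\delta)\to0$ as $\delta\downarrow0$.

\subsection{The detector}
Begin by detecting the inner layer, one copy or mode at a time. The estimate $\hat\bu$ has at most $\delta N$ errors on average. It therefore has at most $w_{r_0}$ errors with probability at least $1-\sqrt\delta$.

\emph{One correction step.} We use an iterative thresholding step in the spirit of \cite{BD}. With $\by_r$ and $\bz_r$ the output and noise of stage $r$, compute
\begin{align}
\bt&=\hat\bu+\bD_r^{-1}\bG_r^\T(\by_r-\bG_r\bD_r\hat\bu)=\bu+\boldsymbol\xi+\boldsymbol\iota,\label{eq:step}
\end{align}
where
\[
\boldsymbol\xi=\bD_r^{-1}\bG_r^\T\bz_r,\quad \boldsymbol\iota=\bD_r^{-1}(\bG_r^\T\bG_r-\bI)\bD_r(\bu-\hat\bu).
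\]
Then replace $\hat\bu$ by $\sign\bt$.

Let $Z_r$ count the indices with $|\xi_i|>0.9$, and suppose $\hat\bu$ has $k\le w_r$ errors before the step. Any error after the step that is not counted by $Z_r$ has $|\iota_i|\ge0.1$. Consider any $k'\le w_r$ indices with $|\iota_i|\ge0.1$. The diagonal entries of $\bD_r$ differ by a factor of at most two, so (G1) gives $0.01\,k'\le10^{-4}\cdot4k$. Since $k/25<w_r$, there are at most $k/25$ such indices in all. The new number of errors is therefore at most
\begin{align}\label{eq:contract}
Z_r+k/25 .
\end{align}
This bound is deterministic, so a stage may be reused.

\emph{Stages $r<r_1$.} Apply one step at each stage, in increasing order of $r$. Here $\xi_i\sim\mathcal N(0,1/(5r))$, so $\E Z_r\le Ne^{-2r}$ and
\[
\Pr(Z_r>w_r/4)\le4(2/e^2)^r .
\]
When $Z_r\le w_r/4$, \eqref{eq:contract} is at most $w_{r+1}$. Hence at most $w_{r_1}$ errors reach the last stage, except with probability
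\[
f_2(\delta)=\sqrt\delta+4\sum_{r\ge r_0}(2/e^2)^r .
\]
This also tends to zero with $\delta$.

\emph{Stage $r_1$.} Now each $\xi_i$ has variance $(1+o(1))/(2\log N)$, and by (G2) their correlations tend to zero uniformly. So $\Pr(|\xi_i|>x)\le N^{-x^2+o(1)}$ for fixed $x$. For $i\ne j$, we also have $\Pr(|\xi_i|+|\xi_j|>1.7)\le N^{-1.445+o(1)}$. With probability tending to one, it follows that
\begin{itemize}
\item $Z_{r_1}\le N^{0.2}$ and $\max_i|\xi_i|\le1.05$;
\item no two neighbors both have $|\xi_i|>0.85$.
\end{itemize}
Apply the step $\lceil\log N\rceil$ times. By \eqref{eq:contract}, at most $2N^{0.2}$ errors remain, and further steps preserve this bound. Apply it once more. In this last step, (G2) gives $\max_i|\iota_i|=O(N^{-0.2})$.

Call bit $i$ \emph{doubtful} if $|t_i|\le0.1$ in the last step. Since $u_it_i\ge-0.05-o(1)$, every wrong bit of $\hat\bu=\sign\bt$ is doubtful. Every doubtful bit has $|\xi_i|>0.85$, so no two doubtful bits are neighbors.

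\emph{Final decisions.} Decide each doubtful bit again, now using all rows, by the sign of
\begin{align*}
&\gamma\hat u_i+\ba_i^\T(\by-\bA\hat\bu)\\
&\qquad=\gamma u_i+\ba_i^\T\bz+\sum_{j\ne i}\ba_i^\T\ba_j\,(u_j-\hat u_j).
\end{align*}
No wrong bit $j\ne i$ is a neighbor of $i$, so $|\ba_i^\T\ba_j|\le\gamma N^{-0.4}$ for such $j$ by (G2). The last sum is therefore at most $4\gamma N^{-0.2}$ in absolute value. Put $\gamma'=\gamma-5\gamma N^{-0.2}$. All bits are then correct provided that $u_i\ba_i^\T\bz\ge-\gamma'$ for every $i$.

\v{S}id\'ak's inequality \cite{Sid} states that jointly Gaussian centered variables satisfy $\Pr(|X_i|\le x_i\ \forall i)\ge\prod_i\Pr(|X_i|\le x_i)$. Average over $\bu$ first, expand the product, and apply that inequality to each term:
\begin{align*}
\Pr(u_i\ba_i^\T\bz\ge-\gamma'\ \forall i)&=\E\prod_i\frac{1+\mathbf 1\{|\ba_i^\T\bz|\le\gamma'\}}2\\
&\ge\big(1-Q(\gamma'/\sqrt\gamma)\big)^N .
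\end{align*}
The right side tends to $\sqrt{1-\epsilon'}$. The two components are independent, so the QPSK block error probability is at most
\begin{align}\label{eq:qerror}
\epsilon'+2f_2(\delta)+o(1).
\end{align}

Rotating the output and making the final decisions take $O(N^2)$ operations. The inner layer takes $O(N)$, because $\bB$ has a fixed size. The correction steps take $O(N\sum_rm_r+Nm_{r_1}\log N)=O(N^2)$.

\subsection{Completing the proof}
Run the construction with $\epsilon'=1/4$ and one fixed small $\delta_1$ such that $2f_2(\delta_1)<1/4$. It reaches error probability $1/2$ at $\SNR\le\frac14\gamma_N(1/2)+C_1$, for a constant $C_1$. By \eqref{eq:qconv}, $c(\delta)\le C_1$ for every $\delta$. Hence $c_\star<\infty$.

Letting $\delta\downarrow0$ in \eqref{eq:qconv} gives the lower bound in \eqref{eq:qpsk}. For the upper bound and the claim about the detector, take $\epsilon'<\epsilon$ close to $\epsilon$. Then take $\delta$ small in \eqref{eq:qpower} and \eqref{eq:qerror}.

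It remains to bound $c_\star$ from below. Given a $\delta$-block with $\delta\le1/2$, define $p$ by $\lambda p(\lambda)=\|\mathbf b_j\|^2$ for $q(\frac jm)<\lambda\le q(\frac{j-1}m)$. The cost of the block is at least $\int(p-\lambda p/4)\dd\mu$. Fano's inequality for the bits gives
\[
\int\log(1+\lambda p)\dd\mu\ge2(1-\delta)(\log2-h_2(\delta)).
\]
Apply \eqref{eq:dual} at $(\theta_\star,0)$ and let $\delta\downarrow0$. This yields $c_\star\ge\SNRwf(\theta_\star)$ and proves Theorem~\ref{thm:qpsk}.\hfill$\square$

\section{Numerical example}\label{sec:example}
Consider the QPSK rate $R=2\log2$. The values below are rounded evaluations of \eqref{eq:snrwf}, \eqref{eq:Gamma} and \eqref{eq:C}, not simulations.
\begin{center}
\begin{tabular}{c|cccc}
$\omega$&$\vartheta(\omega)$&$\SNRwf(\vartheta(\omega))$&$\Gamma_\omega$&$a$\\ \hline
$1$&$0.195$&$3.84$&$5.8$&$0.91$\\
$0$&$0.247$&$2.04$&$14.9$&$0.23$
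\end{tabular}
\end{center}
The last column solves $R\cE(a)/a=\Gamma_\omega$. Alphabets of size $N^a$ reach the Shannon limit of about $3.84$ once $a$ exceeds about $0.91$. For $a$ below about $0.23$, the threshold is approximately $2.04+(1+1/a)\log2$. The same value $2.04$ is the lower bound on $c_\star$ in Theorem~\ref{thm:qpsk}.

\section{Concluding remarks}\label{sec:remarks}
With full CSIT, uncoded detection on the large square channel is governed by waterfilling under an energy floor. For polynomial alphabets the threshold is finite and is expressed through the SNR function of \cite{AH}. For QPSK the floor dominates, and the spectral edge divides the required SNR by four. Quadratic-time detection loses an arbitrarily small additive amount.

The main open question is the value of $c_\star$. We have shown that it is finite and bounded it below, but we have not solved \eqref{eq:cstar}, and the lower bound need not be tight. The results are also asymptotic. The constructions have large constants and rely on exact knowledge of the strongest modes, so their behavior at moderate $N$ and under imperfect CSIT remains to be studied.

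\end{document}
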